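# A SHORT PROOF OF THE MEAN SQUARE ERROR EXPANSION FOR BABU'S QUANTILE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Babu (1986) expanded the mean square error of an estimator of the reciprocal of the density at a quantile point, uniformly in a truncation parameter. We give a short proof, based on one inequality for a uniform order statistic, the covariances of uniform spacings and dominated convergence. The distribution need only have a finite second moment and a quantile function with a Taylor expansion of order $k\ge2$ and positive slope at the point. The published formula omits a cross term, which we show can be unbounded. The expansion is proved with this term included, and it reduces to the published one wherever the normalized bias is bounded.

*AMS Subject Classification:* 62G05, 62G20, 62G30.

*Keywords:* quantile density function, mean square error, order statistics, uniform spacings.

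## 1. Introduction

The precision of a sample quantile is governed by $1/f(F^{-1}(p))$, the quantile density of Parzen (1979). Siddiqui (1960) and Bloch and Gastwirth (1968) estimated it by a single difference of order statistics. Babu (1986) integrated such differences against a weight function, up to a truncation point $x$. His main result, his Theorem 1, expands the mean square error uniformly in $x>0$. His proof rests on seven preliminary estimates, which include tail probabilities, fourth moments of order statistics and a tail integration for truncated second moments. The purpose of this note is to give a simpler proof, which also needs less smoothness.

The statement needs one correction. Babu's argument arrives at estimates for the first two moments of the centred estimator, and the published formula follows from these only if a cross term is discarded. We prove both estimates, uniformly in all $x>0$, together with the expansion they imply. We also show that the formula without the cross term is false in general, so that the correction cannot be avoided.

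The idea is as follows. The density of a uniform order statistic is $n$ times a binomial probability. It is therefore *pointwise* negligible at distances greater than $n^{-1/2}\log n$ from its centre. So a square integrable function of the order statistic is controlled by its values on that short interval, whatever it does elsewhere. This one observation replaces the fourth moments and the tail integration. It reduces the problem to limits at fixed arguments, and dominated convergence then gives the uniformity in $x$.

The splitting of the estimator into a uniform spacing and a remainder is Babu's, as is the use of the covariances of spacings. Localizing an order statistic by an exponential inequality is a standard device. For example, Cardone, Dytso and Rush (2022, Lemma 3) use it, with a fixed interval and fourth moments, for the mean square error of one sample quantile.

Related estimators are treated by Falk (1986), Welsh (1988), Babu and Rao (1990) and Jacobsen and Neumeyer (2026). We know the first three of these only through summaries, and our comparison is with Babu's proof, the only proof of his theorem known to us. His results on the optimal choice of $x$ and on weak convergence are not considered here.

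## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $Q(q)=\inf\{y:F(y)\ge q\}$. Fix $0<p<1$ and an integer $k\ge2$. Put $\delta=1/(2k-1)$, $\beta=(k-1)\delta$ and $a=n^{-\delta}$, so that

$$
n=a^{1-2k},\qquad n^{\beta}=a^{1-k},\qquad na\to\infty .
$$

Our smoothness assumption is that, as $t\to0$,

$$
Q(p+t)=Q(p)+b(t)+o(|t|^k),\qquad b(t)=\sum_{j=1}^k b_jt^j,\quad b_1>0. \tag{1}
$$

Babu assumes that $F$ is $k$ times continuously differentiable at $Q(p)$, with derivative $f(Q(p))>0$. In that case $Q$ is the local inverse of $F$ and is $k$ times differentiable at $p$. Taylor's theorem then gives (1), with $b_1=1/f(Q(p))$.

The weight $h$ may be any measurable function with

$$
\int_0^\infty(1+v)^{2k}|h(v)|\,dv<\infty. \tag{2}
$$

This covers Babu's weight, for which $h(v)e^v$ is a polynomial of degree at most $k$, and $\int_0^\infty v^jh(v)\,dv$ equals $1$ for $j=0,1$ and $0$ for $2\le j\le k$.

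The sample quantile is the order statistic $Q_n(q)=X_{(\lceil nq\rceil)}$, $0<q\le1$. Since $x$ is unrestricted, a convention is needed for $q>1$. We take $Q_n(q)=X_{(n)}$; any other order statistic would serve. For $x>0$, the estimator and its deterministic counterpart are

$$
D(x,n)=\frac1a\int_0^x\{Q_n(p+av)-Q_n(p)\}h(v)\,dv,\qquad
L(x,n)=\frac1{ab_1}\int_0^x b(av)h(v)\,dv .
$$

The normalized error, the normalized bias and the limiting variance are

$$
Z(x,n)=n^\beta\{D(x,n)/b_1-L(x,n)\},\qquad B(x,n)=n^\beta\{1-L(x,n)\},
$$

$$
\sigma^2(x)=\int_0^x\!\!\int_0^x\min(u,v)\,h(u)h(v)\,du\,dv .
$$

We write $\|Y\|=(EY^2)^{1/2}$ for a random variable and $\|\varphi\|_2=(\int_0^1\varphi^2)^{1/2}$ for a function. In particular $\|Q\|_2^2=EX_1^2$. Constants $C$ do not depend on $n$, $v$ or $x$. Throughout, $n$ exceeds a threshold that does not depend on $v$ or $x$.

## 3. Results

**Theorem 1.** *Let $k\ge2$ and $0<p<1$. Suppose that $EX_1^2<\infty$ and that (1) and (2) hold. Then, uniformly in $x>0$,*

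$$
EZ(x,n)=o(1),\qquad EZ(x,n)^2=\sigma^2(x)+o(1). \tag{3}
$$

*Consequently, uniformly in $x>0$,*

$$
n^{2\beta}E\{D(x,n)/b_1-1\}^2=\sigma^2(x)+o(1)+\{n^\beta(1-L(x,n))+o(1)\}^2. \tag{4}
$$

The left side of (4) is $E(Z-B)^2=\operatorname{Var}Z+(B-EZ)^2$, so (4) is immediate from (3). Expanding the square gives the equivalent form

$$
n^{2\beta}E\{D(x,n)/b_1-1\}^2=\sigma^2(x)+o(1)+n^{2\beta}\{1-L(x,n)\}^2-2B(x,n)\,EZ(x,n). \tag{5}
$$

The formula in Babu (1986) is (5) without its last term. By (3), it holds as published, uniformly, over any range of $x$ on which $B(x,n)$ stays bounded. Since $2|B\,EZ|\le|EZ|(1+B^2)$, it holds uniformly over all $x>0$ once $n^{2\beta}(1-L)^2$ is multiplied by $1+o(1)$. The Lemma at the end of this section shows that the last term of (5) cannot simply be deleted.

**Remark.** For Babu's weight, the moment conditions on $h$ give

$$
B(\log n,n)=n^\beta\sum_{j=1}^k\frac{b_j}{b_1}a^{j-1}\int_{\log n}^\infty v^jh(v)\,dv=O\big(n^{\beta-1}(\log n)^{2k}\big)=o(1).
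$$

His conclusion $n^{2\beta}E\{D(\log n,n)/b_1-1\}^2\to\sigma^2(\infty)$ therefore follows unchanged.

We turn to the proof. Replacing $X_i$ by $(X_i-Q(p))/b_1$ changes neither $Z$ nor $L$, so we assume $Q(p)=0$ and $b_1=1$. We may also take $X_i=Q(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Writing $U(q)=U_{(\lceil nq\rceil)}$, we have $Q_n(q)=Q(U(q))$ for $0<q\le1$.

Put $r(t)=Q(p+t)-b(t)$. By (1), we can fix $\varepsilon>0$ such that $[p-2\varepsilon,p+2\varepsilon]\subset(0,1)$ and $|r(t)|\le C|t|^k$ for $|t|\le2\varepsilon$. Finally, let

$$
\eta=n^{-1/2}\log n=a^{k-1/2}\log n .
$$

Since $k\ge2$, we have $\eta=o(a)$, and we take $n$ so large that $\eta\le a\le\varepsilon$. Three estimates are needed.

**P1.** *For all large $n$, all $0<q\le1$ and all square integrable $\varphi$ on $(0,1)$,*

$$
\|\varphi(U(q))\|\le\sqrt n\,\|\varphi\|_2
\qquad\text{and}\qquad
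\|\varphi(U(q))\|\le\sup_{|w-q|\le\eta}|\varphi(w)|+\frac{\|\varphi\|_2}{n}.
$$

Let $m=\lceil nq\rceil$. The density of $U_{(m)}$ at $w$ is $nP(S=m-1)$, where $S$ is binomial with parameters $n-1$ and $w$. This is at most $n$, which gives the first bound.

Next, $|m-1-(n-1)q|\le1$. So if $|w-q|>\eta$, then $|m-1-ES|\ge(n-1)\eta-1\ge n\eta/2$. Hoeffding's (1963) inequality states that $P(|S-ES|\ge t)\le2e^{-2t^2/(n-1)}$ for $t>0$. Hence the density at such $w$ is at most $2ne^{-(\log n)^2/2}\le n^{-2}$. Integrating $\varphi^2$ against the density gives the second bound.

**P2.** *For $0\le v\le\varepsilon/a$, let $W_n(v)=a^{-k}\{U(p+av)-U(p)-av\}$. Then $|EW_n(v)|\le2a^{k-1}$ and $\|W_n(v)\|\le C(1+v)$. For fixed $u,v\ge0$, $EW_n(u)W_n(v)\to\min(u,v)$.*

The uniform spacings are exchangeable, so the differences $U_{(m+i)}-U_{(m)}$, $0\le i\le n-m$, have the joint law of the $U_{(i)}$, with $U_{(0)}=0$. We recall (David and Nagaraja, 2003) that

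$$
EU_{(i)}=\frac i{n+1},\qquad \operatorname{Cov}(U_{(i)},U_{(j)})=\frac{i(n+1-j)}{(n+1)^2(n+2)}\quad(i\le j).
$$

The index corresponding to $v$ is $i_v=\lceil n(p+av)\rceil-\lceil np\rceil$, and $|i_v-nav|<1$. Thus $|EW_n(v)|\le2a^{-k}/n=2a^{k-1}$. Since $a^{-2k}=n/a$, we have for $u\le v$

$$
\operatorname{Cov}(W_n(u),W_n(v))=\frac{i_u}{na}\cdot\frac{n^2(n+1-i_v)}{(n+1)^2(n+2)} .
$$

This is at most $u+1$, and it tends to $u$ when $u$ and $v$ are fixed. The assertions follow.

**P3.** *For $0\le v\le\varepsilon/a$, let $R_n(v)=\varphi_v(U(p+av))$, where*

$$
\varphi_v(w)=a^{-k}\{Q(w)-b(av)-(w-p-av)\}.
$$

*Then $\|R_n(v)\|\le C(1+v)^k$, and $\|R_n(v)\|\to0$ for fixed $v$.*

Suppose $|w-p-av|\le\eta$. Then $t=w-p$ satisfies $|t|\le\tau$, where $\tau=\min\{a(1+v),2\varepsilon\}$, and

$$
a^k\varphi_v(w)=r(t)+[\,b(t)-b(av)-(t-av)\,].
$$

The polynomial $b$ satisfies $|b'(s)-1|\le C|s|$ for $|s|\le2\varepsilon$. By the mean value theorem, the bracket is at most $Ca(1+v)\eta$ in absolute value. Also $\|\varphi_v\|_2\le Ca^{-k}$, because $EX_1^2<\infty$. So P1 gives

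$$
\|R_n(v)\|\le a^{-k}\sup_{|t|\le\tau}|r(t)|+C(1+v)a^{1/2}\log n+Ca^{k-1}.
$$

Each term is at most $C(1+v)^k$. Each tends to zero for fixed $v$, the first because $r(t)=o(|t|^k)$.

**Proof of Theorem 1.** For $v\ge0$ put

$$
Y_n(v)=a^{-k}\{Q_n(p+av)-Q_n(p)-b(av)\},
\qquad\text{so that}\qquad Z(x,n)=\int_0^xY_n(v)h(v)\,dv .
$$

For $av\le\varepsilon$, the definitions give

$$
Y_n(v)=W_n(v)+R_n(v)-R_n(0). \tag{6}
$$

By P2, P3 and the Cauchy–Schwarz inequality, for fixed $u,v\ge0$,

$$
EY_n(v)\to0,\qquad EY_n(u)Y_n(v)\to\min(u,v). \tag{7}
$$

Moreover,

$$
\|Y_n(v)\|\le C(1+v)^{2k}\qquad\text{for all }v\ge0. \tag{8}
$$

For $av\le\varepsilon$ this follows from (6), P2 and P3. For $av>\varepsilon$ we have $\sqrt n\le a^{-k}\le(v/\varepsilon)^k$ and $|b(av)|\le C(av)^k$. The first bound of P1, which applies to every order statistic, then gives

$$
\|Y_n(v)\|\le a^{-k}\{2\sqrt n\,\|Q\|_2+C(av)^k\}\le C(v^{2k}+v^k).
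$$

By (2) and (8), Fubini's theorem applies and yields

$$
\sup_{x>0}|EZ(x,n)|\le\int_0^\infty|EY_n(v)|\,|h(v)|\,dv,
$$

$$
\sup_{x>0}|EZ(x,n)^2-\sigma^2(x)|\le\int_0^\infty\!\!\int_0^\infty|EY_n(u)Y_n(v)-\min(u,v)|\,|h(u)h(v)|\,du\,dv .
$$

Both right sides tend to zero by (7), (8), (2) and dominated convergence. This proves (3), and with it the theorem. ∎

It remains to justify the correction to the published formula. The example below plays no part in the proof above.

**Lemma.** *Let $k\ge2$, let $h$ be Babu's weight, and let $Q(w)=(w-p)+(w-p)_+^{k+1/2}$ for $0<w<1$. Then $F$ satisfies Babu's hypotheses, but for every sufficiently small fixed $x>0$,*

$$
\big|\,n^{2\beta}E\{D(x,n)/b_1-1\}^2-\sigma^2(x)-n^{2\beta}\{1-L(x,n)\}^2\,\big|\to\infty .
$$

**Proof.** The function $Q$ is bounded and $k$ times continuously differentiable, with $Q'\ge1$, so the hypotheses hold. Here $b(t)=t$. Hence $L(x,n)=\ell(x)=\int_0^xvh(v)\,dv$ and $\varphi_v(w)=a^{-k}(w-p)_+^{k+1/2}$.

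Fix $x$. Since $\eta=o(a)$, we have $\varphi_v(w)=a^{1/2}\{v^{k+1/2}+o(1)\}$ uniformly for $0\le v\le x$ and $|w-p-av|\le\eta$. Apply P1 to $\varphi_v-a^{1/2}v^{k+1/2}$, and note that $a^{k-1}=o(a^{1/2})$. This gives $ER_n(v)=a^{1/2}\{v^{k+1/2}+o(1)\}$ uniformly on $[0,x]$. By (6) and P2, the same estimate holds for $EY_n(v)$. Therefore

$$
B(x,n)\,EZ(x,n)=a^{3/2-k}\,\{1-\ell(x)\}\Big\{\int_0^xv^{k+1/2}h(v)\,dv+o(1)\Big\}.
$$

As $h(v)e^v$ is a non-zero polynomial, $h$ has a constant non-zero sign on some interval $(0,x_0)$. Also $\ell(x)\to0$ as $x\to0$. So for small $x$ neither the integral nor $1-\ell(x)$ vanishes. Since $a^{3/2-k}\to\infty$, the assertion follows from (5). ∎

## References

Babu, G.J. (1986), Efficient estimation of the reciprocal of the density quantile function at a point, *Statist. Probab. Lett.* **4**, 133–139.

Babu, G.J. and C.R. Rao (1990), Estimation of the reciprocal of the density quantile function at a point, *J. Multivariate Anal.* **33**, 106–124.

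Bloch, D.A. and J.L. Gastwirth (1968), On a simple estimate of the reciprocal of the density function, *Ann. Math. Statist.* **39**, 1083–1085.

Cardone, M., A. Dytso and C. Rush (2022), Entropic CLT for order statistics, arXiv:2205.04621.

David, H.A. and H.N. Nagaraja (2003), *Order Statistics*, 3rd ed. (Wiley, Hoboken).

Falk, M. (1986), On the estimation of the quantile density function, *Statist. Probab. Lett.* **4**, 69–73.

Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

Jacobsen, N. and N. Neumeyer (2026), Local polynomial estimation of quantile density functions, arXiv:2607.16016.

Parzen, E. (1979), Nonparametric statistical data modeling, *J. Amer. Statist. Assoc.* **74**, 105–131.

Siddiqui, M.M. (1960), Distribution of quantiles in samples from a bivariate population, *J. Res. Nat. Bur. Standards* **64B**, 145–150.

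Welsh, A.H. (1988), Asymptotically efficient estimation of the sparsity function at a point, *Statist. Probab. Lett.* **6**, 427–432.
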